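# Five Logarithms for Four States: How Close Rational Recurrences Come to Linear Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Merrill et al. (2020) compare recurrent encoders using three space classes: $\Theta(1)$, $\Theta(\log n)$ and $\Theta(n)$. We determine how close a weighted finite automaton (WFA), in exact arithmetic, can come to the top class without entering it. For every $\ell\ge1$, we construct a WFA with $4\ell+12$ states and integer weights whose space is $o(n)$ but $\Omega(n/\log^{(5\ell)}n)$, where $\log^{(k)}$ is the $k$-fold logarithm. We also prove that every $d$-state WFA with rational, real or complex weights has space either $\Theta(n)$ or $O(n/\log^{(k)}n)$ with $k=\lfloor 5d/4\rfloor+2$. The optimal number of logarithms is therefore $5d/4+O(1)$. As a consequence, the languages decided by WFAs with a linear decoder form an infinite space hierarchy.

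## 1 Introduction

A recurrent network is *rational* if WFAs compute its hidden units (Peng et al., 2018). WFAs also serve as a formal model of modern linear RNNs (Merrill et al., 2026). Merrill et al. (2020) classify encoders by rationality and by space, the logarithm of the number of configurations reached on inputs of length at most $n$. The saturated rational RNNs they study have $O(\log n)$ space, while a two-state WFA can store its whole input. They propose using this difference to design stronger rational models. We ask how far such a model can go before its space becomes linear.

The question is related to the growth of matrix semigroups. Okniński (1993) found matrix semigroups whose growth is neither polynomial nor exponential, and Nathanson (1999) and Lavrik-Männlin (2001) estimated the growth of such examples. The closest earlier work is by Cedó and Okniński (2007). They conjectured that a finitely generated matrix semigroup without a free noncommutative subsemigroup has subexponential growth, and proved this in dimensions up to four. Our upper bound contains the characteristic-zero case of their conjecture. Our main concern is the sharp rate.

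**State expressiveness.** Let $K(d)$ be the least $k\ge 1$ such that every $d$-state WFA with $o(n)$ space has $O(n/\log^{(k)}n)$ space. A larger $k$ allows more memory. For rational, real or complex weights and $d\ge16$, we prove

$$5\lfloor d/4\rfloor-15\;\le\;K(d)\;\le\;\lfloor 5d/4\rfloor+2 .$$

Each logarithm comes from one level of nested sums or products. One might expect each level to need its own register, but four registers can support five levels. The upper bound shows that no better ratio is possible.

**Language expressiveness.** These differences remain visible through a linear threshold decoder. They give infinitely many distinct classes of languages between logarithmic and linear space.

**Roadmap.** Section 2 fixes definitions. Section 3 gives the construction and the matching upper bound, with one lemma proved in Appendix A. Section 4 treats languages.

## 2 Building Blocks

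### 2.1 WFAs

Vectors are rows, and maps act on the right. A $d$-state WFA has an initial vector $\alpha$, a $d\times d$ matrix $\mu(\sigma)$ for each letter of a finite alphabet $\Sigma$, and a final column vector $\beta$. Its state after a word $w$ is $\alpha\mu(w)$, and it computes $f(w)=\alpha\mu(w)\beta$.

The *Hankel row* of $w$ is the function $v\mapsto f(wv)$. In a minimal WFA for $f$, the reachable states span the state space and correspond bijectively to the Hankel rows (Berstel and Reutenauer, 2011, Ch. 2).

### 2.2 Space Complexity

Like Merrill et al. (2020), we count configurations in a minimal representation. We do so for fixed weights, so implied constants may depend on the WFA.

**Definition 1 (Space).** The space of $f$ at length $n$ is $\log_2$ of the number of distinct Hankel rows of words of length at most $n$.

Let $\log^{(k)}$ be the $k$-fold iterate of $x\mapsto\max(1,\log_2x)$. For fixed $k\ge1$ and $c>0$,

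$$\log^{(k)}\big((\log n)^c\big)=\Theta\big(\log^{(k+1)}n\big).$$

### 2.3 Free Pairs

Two endomorphisms $x,y$ form a *free pair* if distinct nonempty words in $x,y$ have distinct values. A WFA is *tame* if its matrices $\mu(w)$ include no free pair.

**Lemma 1.** *Let $(x,y)$ be a free pair.*

1. *If $xy=pq$, then $(qxp,qyp)$ is free.*
2. *The restrictions of $x,y$ to a subspace containing both images are free.*
3. *No nonempty product of $x$ and $y$ has rank at most one.*

*Proof.* (1) The pair $(pqx,pqy)=(xyx,xyy)$ is free. For every word $\omega$ we have $p\,\omega(qxp,qyp)\,qx=\omega(pqx,pqy)\,pqx$, so a relation for $(qxp,qyp)$ would give one for this pair.

(2) A relation $\omega=\omega'$ on the subspace gives $x\omega=x\omega'$ everywhere.

(3) If $z$ has rank at most one, then $zxzyz=zyzxz$. ∎

### 2.4 Systems

The upper bound uses linear recurrences with finite control. A *system* $V$ is a finite directed multigraph with a finite-dimensional complex space $V_v$ at each vertex and a linear map on each edge. Its *width* is $\max_v\dim V_v$. We write $V(w)$ for the map along a path $w$, with its endpoints remembered. A WFA is a system with one vertex.

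Systems on a fixed graph are modules over its path algebra. They therefore have subsystems, quotients and composition factors. A system is *tame* if no two loops (closed paths) at one vertex give a free pair. Tameness passes to subsystems and quotients.

**Definition 2 (Cheap paths).** For $k\ge1$, a set of paths is *$k$-cheap for $V$* if its paths of length at most $n$ give at most $2^{O(n/\log^{(k)}n)}$ distinct maps $V(w)$.

## 3 State Expressiveness

**Theorem 1.** *For every $\ell\ge1$, there is a tame WFA $\mathcal A_\ell$ with $4\ell+12$ states, ten letters and weights in $\{-1,0,1,2\}$ that takes $2^{\Omega(n/\log^{(5\ell)}n)}$ values on words of length at most $n$.*

**Theorem 2.** *Let $k=\lfloor5d/4\rfloor+2$. In a tame system of width at most $d$, the set of all paths is $k$-cheap. Every function computed by a $d$-state WFA over $\mathbb C$ has space $\Theta(n)$ or $O(n/\log^{(k)}n)$.*

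Words with distinct values have distinct Hankel rows. So $\mathcal A_\ell$ has space $\Omega(n/\log^{(5\ell)}n)$, and by Theorem 2 it has space $O(n/\log^{(5\ell+17)}n)$. Taking $\ell=\lfloor d/4\rfloor-3$ gives the stated bounds on $K(d)$.

### 3.1 A Stack of Frames

The state of $\mathcal A_\ell$ consists of $\ell+3$ vectors in $\mathbb Q^4$. Two are scratch vectors, $U$ and $W$. The others form a stack of *frames* $(X,X^{(1)},\dots,X^{(\ell)})$ with top $X=(X_1,X_2,X_3,X_4)$. Initially $X=U=e_1$ and everything else is zero. The output is $X_1$.

Let $E_{ij}$ be the matrix units and let $J=E_{12}+E_{34}$. The letters act as follows.

| Letter | Update |
|---|---|
| `dbl` | $U\leftarrow2U$ |
| `add` | $W\leftarrow W+U$, then $U\leftarrow X$ |
| `inv±` | $X\leftarrow W\pm XJ$ |
| `mul` | $X\leftarrow X+WJ$ |
| `fold` | $X\leftarrow(X_2,0,X_4,0)$ |
| `read` | $X\leftarrow(X_3,0,0,0)$ |
| `push±` | stack $\leftarrow(\pm X_2e_1,\;W,\;X^{(1)},\dots,X^{(\ell-1)})$ |
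| `pop` | stack $\leftarrow(X^{(1)}+X_1e_3,\;X^{(2)},\dots,X^{(\ell)},\;0)$ |

The letters other than `dbl` and `add` are *commands*. Every command finishes by setting $U$ to the new top frame and $W$ to zero. All updates are linear, and each at most doubles the largest absolute value of a coordinate.

A *numeral* is a word over `dbl` and `add`. Started from $U=X$ and $W=0$, it leaves $W=hX$ for some integer $h\ge0$. Since $\texttt{dbl}^e\,\texttt{add}$ contributes $2^e$, every $h\le n$ has a numeral of length $O(\log^2n)$. Likewise $2^e+h$ has one of length $O(e+\log^2n)$.

The WFA must stay below linear space on all inputs, including those that overflow or underflow the stack.

**Lemma 2.** *$\mathcal A_\ell$ is tame.*

*Proof.* Suppose two words give a free pair. By Lemma 1(1), we can make both end in any chosen letter that occurs in either.

If only `dbl` occurs, the maps commute. If `add` occurs but no command does, make both end in `add` and restrict to $U=X$. Both maps then have the form $W\leftarrow W+hX$, so they commute. Hence a command occurs. Make both words end in it, and restrict to $U=X$, $W=0$. We obtain a free pair of products of *instructions*: commands acting on the stack alone, with $W$ replaced by some $hX$.

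Give the initial frames heights $0,-1,\dots,-\ell$. A push raises the height of the top frame and a pop lowers it.

- Suppose one product has more pushes than pops. A high power of it ends with only frames of positive height. These depend linearly on the single number passed upward by the last push from height $0$.
- Suppose one product has more pops than pushes. A high power reaches height $-\ell-1$. On first arrival, the stack has the form $(ce_3,0,\dots,0)$.

In both cases a power has rank at most one, contradicting Lemma 1(3). So both products are balanced. By Lemma 1(1), splitting at a lowest point, we may assume that neither goes below its starting height.

Each lower frame is now kept or erased. An excursion from a push to its matching pop acts on the top frame as $cI+yE_{23}$, where $c=0$ if the saved frame overflows. The two $4\times4$ matrices acting on the top frame must form a free pair, because a relation between them becomes a relation on stacks after prefixing both products.

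These two matrices are products of `fold`, `read` and members of the monoid

$$\mathcal U=\{g\text{ upper triangular with constant diagonal and }g_{12}=g_{34}\}.$$

The map `read` has rank one, so it does not occur. If `fold` occurs, make both products end in it and restrict to $\langle e_1,e_3\rangle$. There $g\cdot\texttt{fold}$ acts as $\begin{pmatrix}g_{12}&g_{14}\\0&g_{12}\end{pmatrix}$, and such matrices commute.

So both matrices lie in $\mathcal U$. Singular members of $\mathcal U$ are nilpotent and are excluded by Lemma 1(3). The invertible members form a nilpotent group, whose finitely generated subgroups have polynomial growth and hence no free pair. This is a contradiction. ∎

### 3.2 Five Logarithms per Frame

We will store many integers in one sum of fractions. This needs nearly coprime denominators with short numerals, and consecutive integers provide them. The deletion step in the next proof is a classical device of Erdős (see Erdős and Selfridge, 1975).

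**Lemma 3.** *Let $t$ be sufficiently large, $B\ge1$, and $N>2Bt^4$ an integer. There is a set $\mathcal J\subseteq\{N+1,\dots,N+t\}$ of size at least $t/2$ such that $\sum_{h\in\mathcal J}z_h/h$ determines the integers $z_h\in[-B,B]$.*

*Proof.* Let $s(h)$ be the largest divisor of $h$ composed of primes at most $t$. For each prime $p\le t$, discard one number $h_p$ of maximal $p$-adic valuation in the interval. Every remaining $h$ satisfies $v_p(h)\le v_p(h-h_p)$. Also, $\prod_{h\ne h_p}|h-h_p|$ divides $t!$. So the remaining $s(h)$ have product at most $t^t$.

Discard the at most $t/4$ numbers with $s(h)>t^4$. For large $t$, at least $t/2$ numbers remain. For each of them, $h/s(h)$ exceeds $2B$ and is coprime to every other number in the interval. If $\sum e_h/h=0$ with integers $|e_h|\le2B$, then $h/s(h)$ divides $e_h$. Hence every $e_h$ is zero. ∎

**Definition 3 (Richness).** For $k\ge1$, a sequence of finite sets $Z(n)$ is *$k$-rich* if $\log|Z(n)|=\Omega(n/\log^{(k)}n)$. It is *$0$-rich* if $\log|Z(n)|=\Omega(\sqrt n)$.

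*Proof of Theorem 1.* A *program* is a word that ends in a command and has well-nested pushes and pops. Its *depth* is the nesting depth. Started from $U=X$ and $W=0$, a program acts on the top frame by an integer matrix.

Let $Y_i(n)$ be the set of integers $y$ such that some program of depth at most $i$ and length at most $n$ sends $e_1$ to $ye_1$. We show that $Y_i$ is $5i$-rich for $0\le i\le\ell$. With Lemma 2, this proves the theorem.

A numeral for $h$, followed by `mul` and `fold`, sends $e_1$ to $he_1$. So $Y_0$ is $0$-rich. Now fix $i<\ell$ and suppose that $Y_i$ is $5i$-rich.

**Four ways to add a fraction.** Define

$$A(x)=I+xJ,\qquad[a,b,c]=I+aE_{23}+b(E_{13}-E_{24})-cE_{14}.$$

Triples add under matrix multiplication, and

$$A(x)\,[a,b,c]\,A(-x)=[a,\;b+xa,\;c+2xb+x^2a].\tag{1}$$

After a numeral for $h\ge1$, the command `inv±` acts as $hA(\pm1/h)$, and `mul` acts as $A(h)$.

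Put $G_1(z)=[z,0,0]$, $G_2(z)=[0,z,0]$ and $G_3(z)=[0,0,z]$. On $\langle e_1,e_3\rangle$, let $G_4(z)$ send $e_1$ to $e_1+ze_3$ and fix $e_3$. In all four cases $G_j(z)G_j(z')=G_j(z+z')$.

Take a numeral for $h$, then `push±`, a program for $y\in Y_i$, and `pop`. Since $i<\ell$, the saved frame does not overflow, and this word acts as

$$hI\pm yE_{23}=h\,G_1(\pm y/h).\tag{2}$$

With $x=1/h$, equation (1) and direct calculation give

$$A(x)\,G_1(z)\,A(-x)^2\,G_1(-z)\,A(x)=G_2(2z/h),\tag{3}$$

$$A(x)\,G_2(z)\,A(-x)\,G_2(-z)=G_3(2z/h),\tag{4}$$

$$A(h)\,G_3(z)\cdot\texttt{fold}=h\,G_4(-z/h)\quad\text{on }\langle e_1,e_3\rangle.\tag{5}$$

**Each sum gains a logarithm.** Set $Z_0=Y_i\cup(-Y_i)$ and $\kappa_0=1$. For $j=1,\dots,4$ and large $n$, we construct a set $Z_j(n)\subset\mathbb Q$ and a positive integer $\kappa_j(n)$ such that:

- $Z_j$ is $(5i+j)$-rich and closed under negation;
- for each $z\in Z_j(n)$, a program of length at most $n$ and depth at most $i+1$ acts as $\kappa_j(n)G_j(z)$.

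For $j=4$, the action is on $\langle e_1,e_3\rangle$. The second property implies that $\kappa_j(n)z$ is an integer of absolute value at most $2^n$. This also holds for $j=0$.

Given $Z_{j-1}$, let $M=\lceil\log^2n\rceil$ and $t=\lfloor n/(CM)\rfloor$ for a large constant $C$. Take $\mathcal J$ from Lemma 3 with $B=2^M$ and $N=2^{2M}$. Every $h\in\mathcal J$ has a numeral of length $O(M)$.

For each $h\in\mathcal J$, choose any $z_h\in Z_{j-1}(M)$ and form the program given by the $j$th of identities (2)–(5). It has length $O(M)$, so the concatenation over $h$ has length at most $n$. The concatenation acts as

$$\kappa_j(n)\;G_j\Big(c_j\sum_{h\in\mathcal J}z_h/h\Big),\qquad(c_1,c_2,c_3,c_4)=(1,2,2,-1),$$

where the positive integer $\kappa_j(n)$ does not depend on the choices $z_h$. Let $Z_j(n)$ be the set of resulting arguments. It is closed under negation.

Lemma 3, applied to the integers $\kappa_{j-1}(M)z_h$, shows that different choices give different arguments. Therefore

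$$\log|Z_j(n)|\ge\tfrac t2\log|Z_{j-1}(M)|=\Omega\big(n/\log^{(5i+j)}n\big).$$

**A product gains the fifth.** Put $k=5i+4$ and $M=\lceil C\log n\cdot\log^{(k+1)}n\rceil$. For a large constant $C$ and all large $n$, we have $|Z_4(M)|>n^2$. Write $\kappa=\kappa_4(M)$.

For each prime $p\le n^2$, there are distinct $z,z'\in Z_4(M)$ with $\kappa z\equiv\kappa z'\pmod p$. The programs for $z$ and $-z'$, followed by `read`, send $e_1$ to $\kappa^2(z-z')e_1$. So $p$ divides a nonzero member of $Y_{i+1}(2M+1)$.

Each such member has at most $2M+1$ prime divisors. By Chebyshev's bound on the number of primes, we can greedily list at least $n^{3/2}$ members, each having a prime factor that divides no earlier one. Different subsets of this list have different products.

Concatenating the programs of $t=\lfloor n/(2M+1)\rfloor$ listed members therefore gives at least $(n^{3/2}/t)^t\ge n^{t/2}$ elements of $Y_{i+1}(n)$. So $Y_{i+1}$ is $(5i+5)$-rich. ∎

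### 3.3 The Cost of One Level

For the upper bound, we reduce to systems whose top and bottom composition factors agree.

**Definition 4 (Chain).** A *chain* $(V,H,r)$ is a tame system $V$ with a composition factor $H$ of multiplicity $r$ that is nonzero at every vertex. We also require that either $V=H$, or there are subsystems $B\subseteq Y\subseteq V$ with $B\cong H\cong V/Y$. The chain is *$k$-cheap* if the paths with $H(w)\ne0$ are $k$-cheap for $V$.

**Lemma 4 (Decomposition).** *Let $V$ be tame.*

*(a) There are finitely many chains, none wider than $V$, such that if all of them are $k$-cheap, then the set of all paths is $k$-cheap for $V$.*

*(b) Let $H$ be a composition factor of multiplicity $r$, and let $\rho\in\{1,2\}$. There are finitely many chains $(V',H',r')$ such that if all of them are $k$-cheap, then the paths with $\operatorname{rank}H(w)\ge\rho$ are $k$-cheap for $V$. For every vertex $v'$ of one of these chains, there is a vertex $v$ with $\dim H_v\ge\rho$ at which one of the following holds:*

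- *(i) $\dim V'_{v'}\le\dim V_v-r$;*
- *(ii) $\dim V'_{v'}\le\dim V_v$, $\;\dim H'_{v'}\le\dim H_v$, and $r'\ge\rho r$.*

The proof is in Appendix A. This reduction does not change $k$. All logarithms enter through the next lemma.

**Lemma 5.** *Let $(V,H,r)$ be a chain. Suppose that the paths with $\operatorname{rank}H(w)\ge2$ are $k$-cheap for $V$. If $r\ge2$, suppose also that the paths with $H(w)\ne0$ are $k$-cheap for $Y$ and for $V/B$. Then the chain is $(k+1)$-cheap.*

*Proof.* Let $|w|\le n$ and $H(w)\ne0$. Put $m=\lceil(\log n)^{1/3}\rceil$ and $\lambda=\log^{(k)}m=\Theta(\log^{(k+1)}n)$. We describe $V(w)$ in $O(n/\lambda)$ bits.

Write $w=c_1\cdots c_ty$ by repeatedly removing the shortest prefix that has length at least $m$ and rank one on $H$. Each $c_j$ either has length $m$, or is a path of rank at least two on $H$ followed by one edge. Given its length, $V(c_j)$ thus takes $O(m+|c_j|/\lambda)$ bits. The remainder $y$ is shorter than $m$ or has rank at least two on $H$, so it obeys the same bound.

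Record $V(y)$ and all the lengths. The lengths take $O((n/m)\log m)=O(n/\lambda)$ bits.

Call $j$ *light* if $1<j<t$ and $c_{j-1},c_j,c_{j+1}$ all have length at most $m^2$. At most $3n/m^2+2$ indices are not light. Record $V(c_j)$ for all of those, using $O(n/\lambda)$ bits.

*Case $r=1$.* Fix a column–row factorization of each rank-one map, and write $V(c_j)=p_jq_j$. Then

$$V(c_1\cdots c_t)=p_1\Big(\prod_{j<t}q_jp_{j+1}\Big)q_t .$$

If $c_j$ or $c_{j+1}$ is longer than $m^2$, the scalar $q_jp_{j+1}$ is already known. The other scalars come from a fixed set of size $2^{O(m^2)}=n^{o(1)}$. Recording their multiplicities takes $n^{o(1)}$ bits.

*Case $r\ge2$.* For light $j$, record the maps of $c_j$ on $Y$ and on $V/B$, using $O(|c_j|/\lambda)$ bits. Let $x_j$ be the map on $V$ of the lexicographically first path with the same length and the same two maps. For other $j$, let $x_j=V(c_j)$. The record determines every $x_j$ and every $H(c_j)$.

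The error $\zeta_j=V(c_j)-x_j$ vanishes on $Y$ and has image in $B\subseteq Y$. So any product containing two errors is zero. Regard $\zeta_j$ as a map from $V/Y\cong H$ to $B\cong H$. Then

$$V(c_1\cdots c_t)-x_1\cdots x_t=\sum_{j\text{ light}}H(c_1\cdots c_{j-1})\,\zeta_j\,H(c_{j+1}\cdots c_t).\tag{6}$$

The maps $H(c_{j\pm1})$ have rank one, and $H(c_{j-1}c_jc_{j+1})\ne0$. So there is a scalar $\theta_j$, depending only on these three paths, with

$$H(c_{j-1})\,\zeta_j\,H(c_{j+1})=\theta_j\,H(c_{j-1}c_jc_{j+1}).$$

The right side of (6) equals $(\sum_j\theta_j)\,H(c_1\cdots c_t)$. The $\theta_j$ come from a fixed set of size $2^{O(m^2)}$, so their multiplicities complete the description. ∎

### 3.4 Four States Give at Most Five Levels

*Proof of Theorem 2.* Let $\psi(r)=\min(r-1,\;r/2,\;1+r/4)$. Its values at $r=1,2,3$ are $0,1,3/2$, and it equals $1+r/4$ for $r\ge4$. It is nondecreasing and satisfies

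$$\psi(r+1)\le\psi(r)+1,\qquad\psi(2r)\ge\psi(r)+1 .$$

At a vertex $v$ of a chain $(V,H,r)$, define the potential

$$\Phi(v)=\tfrac54\dim V_v-\begin{cases}1+r/4&\text{if }\dim H_v=1,\\ \psi(r)&\text{if }\dim H_v\ge2.\end{cases}$$

The subtracted term lies between $\psi(r)\ge0$ and $1+r/4$. Since $\dim V_v\ge r$, we have $\Phi(v)\ge0$. Let $\Phi$ be the maximum over vertices. We prove by induction on $\lfloor\Phi\rfloor$ that the chain is $(\lfloor\Phi\rfloor+2)$-cheap.

Apply Lemma 4(b) to $V$ with $\rho=2$. If $r\ge2$, apply it also to $Y$ and $V/B$ with $\rho=1$. We check that every resulting vertex $v'$ has potential at most $\Phi(v)-1$. Write $a=\dim H_v$.

**Chains from $V$.** Here $a\ge2$.

- In case (i), the potential falls by at least $5r/4-\psi(r)$. This equals $5/4$ if $r=1$, and is at least $r-1\ge1$ otherwise.
- In case (ii), $r'\ge2r$, so it falls by at least $\psi(2r)-\psi(r)\ge1$.

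**Chains from $Y$ or $V/B$.** These systems have dimension $\dim V_v-a$ at $v$, and contain $H$ with multiplicity $r-1\ge1$.

- In case (i), the dimension falls by at least $a+r-1\ge r$. The potential falls by at least $5r/4-(1+r/4)\ge1$.
- In case (ii) with $a=1$, we have $\dim H'_{v'}=1$ and $r'\ge r-1$. The potential falls by at least $5/4-1/4=1$.
- In case (ii) with $a\ge2$, it falls by at least $5/2+\psi(r-1)-\psi(r)\ge3/2$.

By induction, all resulting chains are $(\lfloor\Phi\rfloor+1)$-cheap. If $\Phi<1$, there are none, so this holds vacuously. Lemmas 4(b) and 5 complete the induction.

A chain of width at most $d$ has $\Phi\le5d/4$. Lemma 4(a) now gives the first statement.

For the second statement, take a minimal WFA for the function. If it is tame, the first statement bounds its space. Otherwise a free pair gives $2^{\Omega(n)}$ distinct matrices $\mu(w)$ with $|w|\le n$. Fix at most $d$ words $u_i$ whose states span the state space. The Hankel rows of the words $u_iw$ determine $\mu(w)$, so the space is $\Omega(n)$. It is always $O(n)$. ∎

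The construction of Section 3.2 mirrors a sequence of equality cases in this proof. The multiplicity runs through $1,2,4,3,2$ and then restarts at $1$ in the next frame. These five steps remove four dimensions.

## 4 Language Expressiveness

A linear decoder accepts when an affine function of the encoding is positive. Merrill et al. (2020) write $D_1(\mathrm{WFA})$ for the languages that WFAs decide in this way. Let $f_\ell$ be the function computed by $\mathcal A_\ell$. With a new letter $\#$, define

$$L_\ell=\{u\#v: f_\ell(u)>f_\ell(v)\}.$$

**Theorem 3.** *For every $\ell\ge1$, a WFA with integer weights and space $O(n/\log^{(5\ell+17)}n)$ decides $L_\ell$ with a linear decoder. Every deterministic recurrent encoder that decides $L_\ell$, with any decoder of its final configuration, has space $\Omega(n/\log^{(5\ell)}n)$.*

*Proof.* Let $g(u\#v)=f_\ell(u)-f_\ell(v)$, and let $g$ vanish on words without exactly one $\#$. Integer WFAs are closed under differences and Cauchy products, so one computes $g$. The test $g>0$ decides $L_\ell$.

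A Hankel row of $g$ is determined by whether $\#$ has occurred zero times, once or more often, together with at most two states of $\mathcal A_\ell$. Lemma 2 and Theorem 2 give the upper bound.

If $f_\ell(u)>f_\ell(u')$, then $u\#u'\in L_\ell$ and $u'\#u'\notin L_\ell$. Any correct encoder must therefore separate $u$ from $u'$, and Theorem 1 gives the lower bound. ∎

In particular, $L_{\ell+4}$ cannot be decided within the space that suffices for $L_\ell$. So $D_1(\mathrm{WFA})$ contains an infinite strict hierarchy of sublinear space classes.

## 5 Conclusion

A $d$-state WFA of sublinear space can approach linear space to within $5d/4+O(1)$ iterated logarithms, and no closer. Integer weights attain this rate, and complex weights cannot improve it. Rational encoders thus realize infinitely many space complexities beyond the three in the hierarchy of Merrill et al. (2020), yet none has space $\Theta(n/\log^*n)$.

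These results are asymptotic and assume exact arithmetic. Our bounds on $K(d)$ differ by at most 20. We leave open its exact value and the full list of possible sublinear rates.

## References

- J. Bell and D. Smertnig. 2021. Noncommutative rational Pólya series. *Selecta Mathematica* 27.
- J. Berstel and C. Reutenauer. 2011. *Noncommutative Rational Series with Applications.* Cambridge University Press.
- G. Bumpus, C. Haase, S. Kiefer, P.-I. Stoienescu and J. Tanner. 2020. On the size of finite rational matrix semigroups. *ICALP.*
- F. Cedó and J. Okniński. 2007. Semigroups of matrices of intermediate growth. *Advances in Mathematics* 212.
- P. Erdős and J. L. Selfridge. 1975. The product of consecutive integers is never a power. *Illinois J. Math.* 19.
- J. A. Green. 1980. *Polynomial Representations of $GL_n$.* Springer.
- E. Hrushovski, J. Ouaknine, A. Pouly and J. Worrell. 2018. Polynomial invariants for affine programs. *LICS.*
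- J. E. Humphreys. 1975. *Linear Algebraic Groups.* Springer.
- A. A. Lavrik-Männlin. 2001. On some semigroups of intermediate growth. *Int. J. Algebra Comput.* 11.
- W. Merrill, H. Jiang, Y. Li, A. Lin and A. Sabharwal. 2026. Why are linear RNNs more parallelizable? arXiv:2603.03612.
- W. Merrill, G. Weiss, Y. Goldberg, R. Schwartz, N. A. Smith and E. Yahav. 2020. A formal hierarchy of RNN architectures. *ACL.*
- M. B. Nathanson. 1999. Number theory and semigroups of intermediate growth. *Amer. Math. Monthly* 106.
- J. Okniński. 1993. Linear semigroups with identities. In *Semigroups: Algebraic Theory and Applications to Formal Languages and Codes.* World Scientific.
- J. Okniński. 1996. Growth of linear semigroups. *J. Austral. Math. Soc. A* 60.
- J. Okniński and A. Salwa. 1995. Generalised Tits alternative for linear semigroups. *J. Pure Appl. Algebra* 103.
- H. Peng, R. Schwartz, S. Thomson and N. A. Smith. 2018. Rational recurrences. *EMNLP.*

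## A Decomposition into Chains

Several ideas here come from earlier work. The reduction of growth to finitely many groups goes back to Okniński (1996). The graph in Step 1 and its exterior-power bounds follow Hrushovski et al. (2018) and Bumpus et al. (2020). Bell and Smertnig (2021) use the irreducible components of an orbit closure as a finite control, as we do in Step 3.

We cite three results.

- **(F1)** A finitely generated subsemigroup of $GL_R(\mathbb C)$ with no free pair generates a virtually nilpotent group (Okniński and Salwa, 1995).
- **(F2)** A connected nilpotent algebraic subgroup of $GL_R(\mathbb C)$ is the direct product of a torus and a unipotent group (Humphreys, 1975, §19). In a suitable basis it is therefore block diagonal, with triangular blocks that each have constant diagonal.
- **(F3)** If a simple system is nonzero at a vertex, its space there is a simple module for the loops at that vertex. This module determines the system up to isomorphism (Green, 1980, §6.2, applied to the vertex idempotent).

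**Lemma 6.** *Let $F\subset\mathbb C$ be a finitely generated field, and let $T\subseteq GL_R(F)$ be a semigroup with no free pair. Then $T$ normalizes a connected nilpotent algebraic group $N$ and meets only finitely many of its cosets.*

*Proof.* Among groups generated by finitely many elements of $T$, choose one whose Zariski closure has maximal dimension. The identity component $N$ of that closure is nilpotent by (F1). Adding finitely many generators from $T$ leaves this component unchanged. So $\langle T\rangle$ normalizes $N$, and each of its elements has a power in $N$.

The normalizer of $N$, modulo $N$, is a linear algebraic group. The image of $\langle T\rangle$ in it is a torsion matrix group over some finitely generated field. Only finitely many roots of unity have bounded degree over such a field, so this group has bounded exponent. By Burnside's theorem it is finite. ∎

*Proof of Lemma 4.* Let $\mathcal P$ be the set of all paths in (a), and the set of paths with $\operatorname{rank}H(w)\ge\rho$ in (b). It is closed under taking subpaths. Rank zero contributes finitely many maps. We treat the paths in $\mathcal P$ of rank $R\ge1$ on $V$ by downward induction on $R$, assuming that the chains constructed below are $k$-cheap.

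**Step 1: Reduction to invertible matrices.** View path maps as endomorphisms of $\bigoplus_vV_v$. Form a graph whose nodes are the rank-$R$ maps of nonempty paths, with an arc $x\to y$ when $xy$ has rank $R$. Factor each node as $x=P_xQ_x$ through $\mathbb C^R$. Then $x\to y$ means $\det(Q_xP_y)\ne0$, and a product of nodes has rank $R$ exactly when they form a walk.

By Cauchy–Binet, this determinant is a bilinear pairing in a space of some finite dimension $D$. Suppose a list of arcs $x_i\to y_i$ has no arc $x_j\to y_i$ for $i<j$. Its pairing matrix is triangular and invertible, so the list has length at most $D$. This has two consequences.

- At most $D$ strongly connected components contain an arc. To see this, list one arc from each in topological order.
- A walk changes component at most $2D$ times. To see this, list every second change.

Consider a component $\mathcal C$ that contains an arc and contains the map $x$ of some path in $\mathcal P$. Let $z$ be the product around a closed walk through $x$. Then $z\in\mathcal C$ is the map of a loop at some vertex $o$, and $\operatorname{rank}z^2=R$. We also write $z$ for this loop.

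In (b), we have
$$\operatorname{rank}H(z)\ge\rho.\tag{7}$$
Indeed, the ranks of $x$ on the composition factors sum to at most $R$. The ranks of $z$ are individually no larger. They sum to at least $R$, because $z$ has $R$ nonzero eigenvalues. So $x$ and $z$ have equal rank on every factor.

Let $V_*=V_oz$. Write $z=PQ$, where $Q:V_*\to V_o$ is the inclusion. For a loop $w$ at $o$, put $\varphi(w)=QV(w)P$.

For every $y\in\mathcal C$, strong connectivity gives paths $p,q$ such that $QV(p)P_y$ and $Q_yV(q)P$ are invertible. Their determinants are linear in $\bigwedge^R(QV(p))$ and $\bigwedge^R(V(q)P)$ respectively. By choosing spanning sets, we can take $p,q$ from a fixed finite set.

Now let $w\in\mathcal P$ have rank $R$. Cut it greedily into shortest nonempty blocks of rank $R$, leaving a remainder that is empty or has higher rank. Each block is a single edge, or a higher-rank path followed by an edge. The blocks form a walk, which splits into boundedly many runs, each within one component.

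The product $x_i\cdots x_j$ of a run with $j>i$ has the form $P_{x_i}CQ_{x_j}$. It is therefore determined by $x_i$, $x_j$, suitable $p,q$, and the invertible matrix $QV(p)\,x_i\cdots x_j\,V(q)P$, which is a value of $\varphi$.

So $V(w)$ is determined by $O(1)$ bits, boundedly many higher-rank maps of paths in $\mathcal P$, and boundedly many invertible values of the maps $\varphi$. All paths involved have length at most $|w|+O(1)$. It remains to count these invertible values for a fixed $\mathcal C$.

**Step 2: Reduction to a connected group.** The invertible values form a semigroup $T$, since $\varphi(w)\varphi(w')=\varphi(wzw')$. For every word $\omega$,

$$Q\,\omega\big(V(wz),V(w'z)\big)=\omega\big(\varphi(w),\varphi(w')\big)\,Q.$$

As $V$ is tame, no two values of $\varphi$ form a free pair. Their entries lie in one finitely generated field, so Lemma 6 supplies a group $N$.

The image of $T$ modulo $N$ is a finite subsemigroup of a group, and hence a group. So there is a finite set of loops $w_0$, with $\varphi(w_0)\in T$, such that every $\varphi(w)\in T$ has $\varphi(wzw_0)\in N$ for one of them. It suffices to count the values of $\varphi$ on

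$$\Lambda=\{w:\varphi(w)\in N\}.$$

**Step 3: A finite control for $\Lambda$.** For each vertex $v$, take the irreducible components of the Zariski closure of

$$O_v=\{QV(w):w\text{ is a path from }o\text{ to }v\}.$$

An edge map sends each component into some component over its target vertex. Choose one such component for each edge and source component, and choose a start component containing $Q$. Every path $w$ from $o$ now has a run, ending in a component that contains $QV(w)$.

Suppose the run of some $w\in\Lambda$ ends in $X$. The points $\xi\in O_o\cap X$ with $\xi P$ invertible are dense in $X$, and they satisfy $\xi P\in T$. By irreducibility, $XP$ lies in the closure of a single coset of $N$. This coset is $N$ itself, because $\varphi(w)\in N$ and cosets are closed in $GL(V_*)$. Hence $XP$ lies in the linear span of $N$.

Build a system $\widetilde V$ from the components and edges used by runs of $\Lambda$. A component over $v$ carries the space $V_v$, and edges carry their original maps. Add a vertex $*$ over $o$ with space $V_*$. Add an edge with map $Q$ from $*$ to the start component, and an edge with map $P$ to $*$ from each component where a run of $\Lambda$ ends.

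This system has the following properties.

- It is tame. Loops at $*$ give values of $\varphi$, and loops elsewhere give loop maps of $V$.
- Every loop at $*$ acts by an element of the span of $N$.
- Every $w\in\Lambda$ gives a loop at $*$ of length $|w|+2$ that acts as $\varphi(w)$.
- Every vertex lies on one of these invertible loops.

**Step 4: The chains.** By (F2), $V_*$ is a direct sum of subspaces $W_\chi$ invariant under the loops at $*$, such that all composition factors of $W_\chi$ equal a single one-dimensional module $\chi$. Group the summands so that the $\chi$ are distinct.

By (F3), the composition factors of $\widetilde V$ that are nonzero at $*$ are simple systems $S_\chi$, with multiplicities $\dim W_\chi$. Each $S_\chi$ is nonzero at every vertex, because every vertex lies on an invertible loop at $*$.

Let $M_\chi$ be the subsystem generated by $W_\chi$, modulo its largest subsystem that vanishes at $*$. Its space at $*$ is $W_\chi$. Every nonzero subsystem and every nonzero quotient of $M_\chi$ is nonzero at $*$. So all its simple subsystems and simple quotients are isomorphic to $S_\chi$.

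If $M_\chi$ is not simple, choose a simple subsystem $B$ and a maximal proper subsystem $Y\supseteq B$. In either case, $(M_\chi,S_\chi,\dim W_\chi)$ is a chain, and it is no wider than $V$.

The loop of any $w\in\Lambda$ is nonzero on each $S_\chi$, and its maps on the $M_\chi$ determine $\varphi(w)$. If these chains are $k$-cheap, we obtain the count required in Steps 1 and 2. There are finitely many choices of $R$, $\mathcal C$ and $\chi$. This proves (a) and the counting statement in (b).

**Step 5: Dimensions.** Build $\widetilde H$ on the graph of $\widetilde V$ by the same recipe, with space $H_oH(z)$ at $*$. Applying the recipe to each term of a composition series of $V$ gives a filtration of $\widetilde V$ in which $r$ of the successive quotients map onto $\widetilde H$. So every simple system occurs in $\widetilde V$ at least $r$ times as often as in $\widetilde H$.

By (7), $\dim\widetilde H_*\ge\rho$. Let $v'$ be a vertex over $v$. Since $v'$ lies on an invertible loop at $*$, we have $\dim H_v\ge\dim\widetilde H_{v'}\ge\rho$.

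If $S_\chi$ occurs at least $\rho$ times in $\widetilde H$, then $\dim W_\chi\ge\rho r$ and $\dim(S_\chi)_{v'}\le\dim H_v$. This is case (ii).

Otherwise $\widetilde H$ has a factor $S_{\chi'}$ with $\chi'\ne\chi$, because each copy of $S_\chi$ contributes only one dimension at $*$. This factor is nonzero at $v'$, occurs at least $r$ times in $\widetilde V$, and does not occur in the subquotient $M_\chi$. Hence $\dim(M_\chi)_{v'}\le\dim V_v-r$, which is case (i). ∎
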